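\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newcommand\thetab{{\bm \theta}}
\newcommand\nub{{\bm \nu}}
\newcommand\mub{{\bm \mu}}
\newcommand\xib{{\bm \xi}}
\newcommand\deltab{{\bm \delta}}
\newcommand\cb{{\bf c}}
\newcommand\db{{\bf d}}
\newcommand\eb{{\bf e}}
\newcommand\gb{{\bf g}}
\newcommand\ub{{\bf u}}
\newcommand\yb{{\bf y}}
\newcommand\Ac{{\mathcal{A}}}
\newcommand\Fc{{\mathcal{F}}}
\newcommand\Vc{{\mathcal{V}}}
\newcommand\E{{\mathbb{E}}}
\newcommand\Rbb{{\mathbb{R}}}
\newcommand\Avg{\operatorname{Avg}}
\newcommand{\rms}[1]{\|#1\|_{\rm rms}}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Rmk}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks[4]

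\begin{document}

\title{Convergence of FedCPSL with Heterogeneous Edge Devices:
A Short Proof via Local Path Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedCPSL is an algorithm of Wang, Xu, Yuan and Quek for personalized
semi-supervised federated learning. Their main theorem bounds the stationarity
gap of the global model and the pseudo labels under arbitrary data
heterogeneity, partial participation, local momentum and time-varying numbers of
local steps. Its proof combines four lemmas through a tuned potential function.
In this paper, we give a proof with one lemma and no potential function. Client
drift, the server step and the staleness of the control variables are all charged
to the length of the local paths, and this length is bounded in terms of itself
in a single mean-square norm. The proof needs no convexity, uses only two of the
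four original conditions on the local step size, and gives a smaller noise
constant. We also show that one constant in the original statement requires a
mild proviso, which the original proof uses tacitly.
\end{abstract}

\begin{IEEEkeywords}
Federated learning, semi-supervised learning, heterogeneous edge devices, client
variance reduction, convergence analysis
\end{IEEEkeywords}

\section{Introduction}

Federated learning (FL) lets a server and many edge devices fit a model while the
data stay on the devices. Two obstacles are typical of wireless edge networks.
Few samples carry labels, and the devices differ both in their data and in how
much work they can do per round. Wang, Xu, Yuan and Quek \cite{FedCPSL} designed
FedCPSL for this setting. It learns pseudo labels together with a global model,
using control variables, local momentum and normalized aggregation. Their main
theorem \cite[Theorem 1]{FedCPSL} gives a sublinear convergence rate with no
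assumption on the similarity of the local datasets.

A proof of that theorem has to control two errors.
\begin{itemize}
\item \emph{Client drift:} a device evaluates its gradients at local iterates,
which move away from the global model during the round.
\item \emph{Staleness:} the control variable of an inactive device is frozen
while the global model keeps moving.
\end{itemize}
Each error feeds the other. In \cite{FedCPSL}, four lemmas estimate the cost, the
staleness, the drift and the server step in one round. The estimates are added
with tuned multipliers, and four coefficient inequalities are then checked to
show that a potential function descends. Our aim is a proof that avoids this
construction.

\subsection{Related works}

To our knowledge, the proof in \cite{FedCPSL} is the only earlier proof of the
theorem. It follows the analysis of SCAFFOLD \cite{SCAFFOLD}, whose potential
function is of the kind used for nonconvex SAGA \cite{Reddi}. Client variance
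reduction with one shared and one private block of variables is also analyzed in
\cite{FedVRA,ScaffoldP}, and streamlined treatments of variants of SCAFFOLD
appear in \cite{SCALLION,Momentum}. The works \cite{ScaffoldP,SCALLION,Momentum}
assume equal device weights and a common number of local steps, so they do not
cover FedCPSL. In their setting they obtain a linear speedup in the noise term,
which neither \cite[Theorem 1]{FedCPSL} nor our theorem provides. Recently, Zhu,
Heath and Mitra \cite{Zhu} gave a short analysis of SAG and SAGA with exact
component gradients and no local steps. It rests on a concentration bound for the
delays and a potential function over a window of past gradients.

Several of our ingredients are borrowed. Writing a momentum update as a weighted
sum of gradients comes from \cite{FedNova}, and letting inactive devices compute
virtual updates comes from \cite{SCAFFOLD}. Both are used in \cite{FedCPSL}, as
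is the staleness error that we track. Charging a delay to the lengths of the
intervening steps is standard for incremental methods \cite{IAG,Zhu}. Taking the
expectation of a cross term before bounding it is familiar from
\cite{Reddi,SCAFFOLD}. Closing a loop of inequalities between norms of whole
sequences is the small-gain method, which Nedi\'c, Olshevsky and Shi
\cite{DIGing} applied to distributed optimization. What we add is a choice of
quantity and norm for which the loop of FedCPSL closes in two inequalities.

\subsection{Contribution}

{\bf 1) Simpler proof:} We work with the weighted average of the \emph{norms} of
the local update directions, which we call the path length. It bounds the drift
and the server step on every sample path by the triangle inequality, so neither
needs a lemma or a variance decomposition. Our only lemma bounds the path length.
The theorem then follows from one use of the descent inequality for smooth
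functions.

{\bf 2) Weaker hypotheses:} The strong convexity assumption of \cite{FedCPSL} is
not needed. When $m$ of $N$ devices take part in each round, the effective step
size may be of order $m/N$, rather than $(m/N)^{3/2}$.

{\bf 3) Constants:} We recover the inequality of \cite[Theorem 1]{FedCPSL} with
its printed constants. Its weight on the pseudo-label term is not invariant under
rescaling of the cost, and we show by an example that it can fail when the
smoothness constant is very small. Our theorem has a scale-invariant weight that
is optimal up to a factor $4/3$.

{\bf Synopsis:} Sections \ref{sec: problem} and \ref{sec: algorithm} recall the
problem and the algorithm. Section \ref{sec: analysis} states the results, and
Section \ref{sec: conclusion} concludes. The whole proof is in Appendices
\ref{app: theorem} and \ref{app: lemma}. Appendix \ref{app: example} contains the
example.

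\section{Problem formulation}\label{sec: problem}

A server coordinates $N$ devices with weights $\omega_i\ge 0$,
$\sum_{i=1}^N\omega_i=1$. The global model $\thetab\in\Rbb^n$ and the pseudo
labels $\nub=(\nub_1,\ldots,\nub_N)$ are trained by solving
\begin{align}\label{eqn: problem}
\min_{\thetab,\nub}~ f(\thetab,\nub)\triangleq\sum_{i=1}^N\omega_i f_i(\thetab,\nub_i)
\quad{\rm s.t.}~\nub_i\in\Vc_i,~ i\in[N].
\end{align}
In \cite{FedCPSL}, $f_i$ is the sum of a loss on the labeled data, a loss on the
pseudo-labeled data and a regularizer, and $\Vc_i$ is a product of probability
simplices. We do not use this structure, and $\Vc_i$ may be any nonempty closed
convex set. Each device also trains a localized model for personalization. It has
no influence on $\thetab$ or $\nub$, so we omit it. The localized models are the
subject of a separate result, \cite[Theorem 2]{FedCPSL}, which we do not treat.

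\section{The FedCPSL Algorithm}\label{sec: algorithm}

Algorithm \ref{alg} restates the updates of \cite[Algorithm 1]{FedCPSL} for
problem \eqref{eqn: problem}. Here $\eta,\eta_g,\eta_v>0$ are step sizes,
$\gamma\in[0,1)$ is the momentum factor, and $g_i$ is a mini-batch estimate of
$\nabla_{\thetab}f_i$. Device $i$ takes $Q_i^r\ge1$ local steps in round $r$. Put
\begin{align}\label{eqn: Q}
\wt\eta\triangleq\eta\eta_g,\qquad
\wt Q_i^r\triangleq\sum_{t=0}^{Q_i^r-1}\frac{1-\gamma^{Q_i^r-t}}{1-\gamma}
=\frac{Q_i^r}{1-\gamma}-\frac{\gamma(1-\gamma^{Q_i^r})}{(1-\gamma)^2},
\end{align}
and let $\ol Q$ be a constant with $\wt Q_i^r\le\ol Q$ for all $i,r$. The numbers
$Q_i^r$ may be random, provided that they are fixed before the devices and the
mini-batches of round $r$ are drawn.

\begin{algorithm}[t]
\caption{FedCPSL \cite{FedCPSL}: global model and pseudo labels}\label{alg}
\begin{algorithmic}
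\STATE {\bf Input:} $\thetab^0$, $\nub_i^0\in\Vc_i$ and $\cb^0=\cb_i^0={\bf 0}$, $i\in[N]$.
\FOR{$r=0$ {\bf to} $R-1$}
\STATE Draw $\Ac^r$ uniformly among the subsets of $[N]$ of size $m$,
independently of the past and of the mini-batches.
\STATE Each device $i\notin\Ac^r$ keeps $\nub_i^{r+1}=\nub_i^r$ and $\cb_i^{r+1}=\cb_i^r$.
\FOR{each device $i\in\Ac^r$}
\STATE $\nub_i^{r+1}={\rm Proj}_{\Vc_i}\big(\nub_i^r-\eta_v\nabla_{\nub_i}f_i(\thetab^r,\nub_i^r)\big)$,
\quad $\thetab_i^{r,0}=\thetab^r$,\quad $\mub_i^{r,0}={\bf 0}$.
\FOR{$t=0$ {\bf to} $Q_i^r-1$}
\STATE $\db_i^{r,t}=g_i(\thetab_i^{r,t},\nub_i^{r+1})-\cb_i^r+\cb^r$,
\quad $\mub_i^{r,t+1}=\gamma\mub_i^{r,t}+\db_i^{r,t}$,
\quad $\thetab_i^{r,t+1}=\thetab_i^{r,t}-\eta\mub_i^{r,t+1}$.
\ENDFOR
\STATE $\ub_i^r=(\thetab^r-\thetab_i^{r,Q_i^r})/(\eta\wt Q_i^r)$,
\quad $\cb_i^{r+1}=\cb_i^r+\ub_i^r-\cb^r$.
\ENDFOR
\STATE $\thetab^{r+1}=\thetab^r-\wt\eta\frac{N}{m}\sum_{i\in\Ac^r}\omega_i\ub_i^r$,
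\quad $\cb^{r+1}=\cb^r+\sum_{i\in\Ac^r}\omega_i(\ub_i^r-\cb^r)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The gradient step for $\nub_i$ is printed in \cite{FedCPSL} without a projection,
while the assumptions there are made on $\Vc_i$ only. Algorithm \ref{alg} covers
both ways of reading this. If the steps stay in $\Vc_i$, the projection does
nothing. If the assumptions hold everywhere, take $\Vc_i$ to be the whole space.

\section{Convergence analysis}\label{sec: analysis}

We use the following parts of Assumptions 1, 3 and 4 of \cite{FedCPSL}, the last
in the mini-batch form recorded there.

\begin{assumption}[Lower bound]\label{as: lower}
$f_i\ge\ul f>-\infty$ on $\Rbb^n\times\Vc_i$ for every $i$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as: smooth}
The gradient of each $f_i$ in $(\thetab,\nub_i)$ is $L$-Lipschitz on
$\Rbb^n\times\Vc_i$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as: variance}
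Given the past, each evaluation of $g_i(\thetab,\nub_i)$ has mean
$\nabla_{\thetab}f_i(\thetab,\nub_i)$ and variance at most $\sigma^2/S$, where
$S$ is the mini-batch size.
\end{assumption}

For a weight $w\ge0$, define the optimality gap
\begin{align}
G_w^r\triangleq\|\nabla_{\thetab}f(\thetab^r,\nub^r)\|^2
+w\sum_{i=1}^N\omega_i\|\nub_i^{r+1}-\nub_i^r\|^2 .
\end{align}
The gap in \cite{FedCPSL} is the case $w=31L/64$. As there, the initial point
enters through the constants
\begin{align}\label{eqn: P0}
\Xi^0\triangleq\sum_{i=1}^N\omega_i\|\nabla_{\thetab}f_i(\thetab^0,\nub_i^0)-\cb_i^0\|^2,
\qquad
P^0\triangleq f(\thetab^0,\nub^0)+\frac{24\wt\eta^2N^2L}{m^2}\,\Xi^0 .
\end{align}

\begin{Theorem}\label{thm}
Let Assumptions \ref{as: lower}--\ref{as: variance} hold, let $1\le m\le N$, and
suppose that
\begin{align}\label{eqn: steps}
\eta_v\le\frac1{4L},\qquad
\eta\le\min\bigg\{\frac{m}{48\eta_gNL},\ \frac{3\eta_gN}{100mL\ol Q^2}\bigg\}.
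\end{align}
Then, for every $R\ge1$ and every weight $w\le 3/(\wt\eta\eta_v)$,
\begin{align}\label{eqn: main}
\frac1R\sum_{r=0}^{R-1}\E[G_w^r]\le
\frac{4(P^0-\ul f)}{\wt\eta R}+\frac{20\,\wt\eta NL\sigma^2}{mS}.
\end{align}
\end{Theorem}

\begin{IEEEproof}
We average over rounds, devices and randomness from the start. In the resulting
norm, the path length is bounded by the staleness, and the staleness by a small
multiple of the path length, up to the noise, the initial error and the terms of
the gap. This bounds the path length, which we insert into the descent
inequality. The complete argument is in Appendices \ref{app: theorem} and
\ref{app: lemma}.
\end{IEEEproof}

The hypotheses of \cite[Theorem 1]{FedCPSL} include those of Theorem \ref{thm}.
In addition they require strong convexity in $\nub_i$, $\eta\le\frac{1}{8L\ol Q}$
and $\eta\le\frac{m}{32\eta_gNL}(1+\frac{2N}{m})^{-1/2}$. Since
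$\frac{31}{64}<\frac12$ and $20<12\cdot\frac{259}{64}$, the inequality of that
theorem follows at once.

\begin{Corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm}, if $\wt\eta\eta_vL\le6$, then
\begin{align}\label{eqn: original}
\frac1R\sum_{r=0}^{R-1}\E[G_{31L/64}^r]\le\frac{4(P^0-\ul f)}{\eta\eta_gR}
+\bigg(\frac{259}{64}+\frac mN+\frac{5\eta mL\ol Q^2}{24\eta_gN}\bigg)
\frac{12\eta\eta_gNL\sigma^2}{mS}.
\end{align}
\end{Corollary}

\begin{Rmk}\label{rmk: proviso}
(The proviso in Corollary \ref{cor}) By \eqref{eqn: steps}, the condition
$\wt\eta\eta_vL\le6$ holds whenever $\wt\eta\le24$, and hence whenever
$L\ge10^{-3}$. No such condition is printed in \cite{FedCPSL}, but one is
necessary: Appendix \ref{app: example} shows that \eqref{eqn: original} can fail
as soon as $\wt\eta\eta_vL\ge9$. The original proof uses a stronger one tacitly.
Its last step divides a descent inequality by $\wt\eta/4$, which produces the
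weight $31L/(16\wt\eta)$, and this is at least $31L/64$ only for $\wt\eta\le4$.
Theorem \ref{thm} covers the weight $31L/(16\wt\eta)$ with no proviso, because
$3/(\wt\eta\eta_v)\ge12L/\wt\eta$. The same division should also turn the factor
$12$ in \eqref{eqn: original} into $48$. Corollary \ref{cor} shows that $12$ is
valid nonetheless.
\end{Rmk}

\begin{Rmk}
(Convergence rate) If $\eta_g\ge\ol Q$ and $R\ge N/m$, then
$\wt\eta=\frac1{48L}\sqrt{m/(NR)}$ meets the conditions on $\eta$ in
\eqref{eqn: steps}, and the bound \eqref{eqn: main} is
$\mathcal O(\sqrt{N/(mR)})$. This is the dependence on $N$, $m$ and $R$ stated in
\cite[Corollary 1]{FedCPSL}.
\end{Rmk}

\begin{Rmk}
(Partial participation) A control variable is refreshed with probability $m/N$,
and the expected length of the server step carries the same factor. The two
cancel in \eqref{eqn: cancel} below. This is why we need neither Young's
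inequality with a parameter depending on $m/N$ nor the step-size condition that
results from it in \cite{FedCPSL}. Of the distribution of $\Ac^r$, we use only
that it contains each device with probability $m/N$.
\end{Rmk}

\section{Conclusion}\label{sec: conclusion}

We have derived the main convergence theorem for FedCPSL from one bound on the
local path length. Momentum and heterogeneous local updates enter only through
the weights of an average, and partial participation only through a factor that
cancels. The shorter argument also removes the convexity assumption and allows
larger step sizes.

\appendices

\section{Proof of Theorem \ref{thm}}\label{app: theorem}

\underline{Notation:} Put $p=m/N$, $s=\sigma/\sqrt S$, $\epsilon=\wt\eta L/p$ and
$\kappa=\eta L\ol Q$. The conditions on $\eta$ in \eqref{eqn: steps} say that
\begin{align}\label{eqn: small}
\epsilon\le\tfrac1{48},\qquad\kappa^2\le\tfrac{3}{100}\epsilon,
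\qquad\text{and hence}\qquad\kappa\le\tfrac1{40}.
\end{align}
Let $\Fc^r$ be the history before round $r$, including the numbers $Q_i^r$. We may
imagine that in round $r$ every device first performs the local computation, with
new pseudo label $\wt\nub_i^{r+1}$ and gradients
$\gb_i^{r,t}=g_i(\thetab_i^{r,t},\wt\nub_i^{r+1})$, and that $\Ac^r$ is drawn
afterwards to decide whose results are kept. The indicator $I_i^r$ of $i\in\Ac^r$
then has mean $p$, and is independent of $\Fc^r$ and of all these computations.

For random scalars or vectors $y_i^r$, which may be constant in $i$, define
\begin{align*}
\Avg[y_i^r]\triangleq\frac1R\sum_{r=0}^{R-1}\sum_{i=1}^N\omega_i\E[y_i^r],
\qquad
\rms{y_i^r}\triangleq\big(\Avg[\|y_i^r\|^2]\big)^{1/2}.
\end{align*}
This is an $L^2$ norm for a probability measure, so it obeys the triangle and
Cauchy--Schwarz inequalities. All norms below are finite, by induction over the
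steps of the algorithm and Assumptions \ref{as: smooth} and \ref{as: variance}.

\underline{Path length:} Unrolling the momentum gives
\begin{align}\label{eqn: unroll}
\thetab^r-\thetab_i^{r,t}=\eta\sum_{k<t}\frac{1-\gamma^{t-k}}{1-\gamma}\,\db_i^{r,k},
\qquad 0\le t\le Q_i^r.
\end{align}
Thus $\ub_i^r=\sum_ta_t\db_i^{r,t}$, where the weights
$a_t=(1-\gamma^{Q_i^r-t})/((1-\gamma)\wt Q_i^r)$, $0\le t<Q_i^r$, are positive,
are $\Fc^r$-measurable and sum to one. (We suppress their dependence on $i,r$.)
Define the path length
\begin{align*}
\ell_i^r\triangleq\sum_ta_t\|\db_i^{r,t}\|.
\end{align*}
The coefficients in \eqref{eqn: unroll} increase with $t$, and
$\|\ub_i^r\|\le\ell_i^r$. So the drift and the server step satisfy
\begin{align}\label{eqn: path}
L\|\thetab_i^{r,t}-\thetab^r\|\le\kappa\,\ell_i^r,
\qquad
D^r\triangleq L\|\thetab^{r+1}-\thetab^r\|\le\epsilon\sum_{j}\omega_jI_j^r\ell_j^r .
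\end{align}

\underline{Local directions:} Write
\begin{align*}
&\nabla f^r=\nabla_{\thetab}f(\thetab^r,\nub^r),\qquad
\eb_i^r=\nabla_{\thetab}f_i(\thetab^r,\nub_i^r)-\cb_i^r,\qquad
v_i^r=L\|\wt\nub_i^{r+1}-\nub_i^r\|,\\
&\deltab_i^{r,t}=\nabla_{\thetab}f_i(\thetab_i^{r,t},\wt\nub_i^{r+1})
-\nabla_{\thetab}f_i(\thetab^r,\nub_i^r),\qquad
\xib_i^{r,t}=\gb_i^{r,t}-\nabla_{\thetab}f_i(\thetab_i^{r,t},\wt\nub_i^{r+1}),
\end{align*}
and let $\ol\eb^r=\sum_j\omega_j\eb_j^r$ and $\zeta_i^r=\sum_ta_t\|\xib_i^{r,t}\|$.
The updates preserve $\cb^r=\sum_j\omega_j\cb_j^r$, so $\cb^r=\nabla f^r-\ol\eb^r$.
By this, smoothness and \eqref{eqn: path},
\begin{align}\label{eqn: split}
\db_i^{r,t}=\nabla f^r+(\eb_i^r-\ol\eb^r)+\deltab_i^{r,t}+\xib_i^{r,t},
\qquad\|\deltab_i^{r,t}\|\le\kappa\ell_i^r+v_i^r .
\end{align}
The rest of the proof compares the numbers
\begin{align*}
M=\rms{\ell_i^r},\qquad H=\rms{\nabla f^r},\qquad V=\rms{v_i^r},\qquad
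Z=\sqrt{\Xi^0/(pR)}.
\end{align*}
Jensen's inequality gives $(\zeta_i^r)^2\le\sum_ta_t\|\xib_i^{r,t}\|^2$ and
$(D^r)^2\le\epsilon^2\sum_j\omega_jI_j^r(\ell_j^r)^2$, so
\begin{align}\label{eqn: jensen}
\rms{\zeta_i^r}\le s,\qquad\rms{D^r}\le\sqrt p\,\epsilon M .
\end{align}
The following lemma is proved in Appendix \ref{app: lemma}.

\begin{Lemma}\label{lem}
$M\le\frac87\,(H+V+Z+2s)$.
\end{Lemma}

\underline{Descent:} Let $\Phi=\rms{\nub_i^{r+1}-\nub_i^r}^2=pV^2/L^2$, so that
the left side of \eqref{eqn: main} is $H^2+w\Phi$. The optimality condition of the
projection gives
$\langle\nabla_{\nub_i}f_i(\thetab^r,\nub_i^r),\nub_i^{r+1}-\nub_i^r\rangle
\le-\|\nub_i^{r+1}-\nub_i^r\|^2/\eta_v$, which also holds trivially for inactive
devices. By smoothness in both variables,
\begin{align*}
f_i(\thetab^{r+1},\nub_i^{r+1})-f_i(\thetab^r,\nub_i^r)\le
\langle\nabla_{\thetab}f_i(\thetab^r,\nub_i^r),\thetab^{r+1}-\thetab^r\rangle
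+\frac{(D^r)^2}{2L}-\Big(\frac1{\eta_v}-\frac L2\Big)\|\nub_i^{r+1}-\nub_i^r\|^2 .
\end{align*}
Apply $\Avg$. The left side telescopes, so with $f^0=f(\thetab^0,\nub^0)$,
Assumption \ref{as: lower} and \eqref{eqn: jensen} yield
\begin{align}\label{eqn: descent}
\frac{\ul f-f^0}{R}\le\Avg[\langle\nabla f^r,\thetab^{r+1}-\thetab^r\rangle]
+\frac{\wt\eta\epsilon}{2}M^2-\Big(\frac1{\eta_v}-\frac L2\Big)\Phi .
\end{align}
The mean of $\thetab^{r+1}-\thetab^r$ over $\Ac^r$ is
$-\wt\eta\sum_i\omega_i\sum_ta_t\db_i^{r,t}$. Insert \eqref{eqn: split}. The terms
$\eb_i^r-\ol\eb^r$ have weighted sum zero, and the terms $\xib_i^{r,t}$ have mean
zero given $\Fc^r$. Hence, by Cauchy--Schwarz,
\begin{align*}
\frac1{\wt\eta}\Avg[\langle\nabla f^r,\thetab^{r+1}-\thetab^r\rangle]
\le-H^2+H(\kappa M+V)\le-\frac{H^2}2+\kappa^2M^2+V^2,
\end{align*}
and \eqref{eqn: descent} becomes
\begin{align}\label{eqn: almost}
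\frac{H^2}2+\Big(\frac1{\eta_v}-\frac L2\Big)\frac{\Phi}{\wt\eta}
\le\frac{f^0-\ul f}{\wt\eta R}+V^2+\Big(\kappa^2+\frac\epsilon2\Big)M^2 .
\end{align}

By Lemma \ref{lem} and Cauchy--Schwarz, $M^2\le\frac{64}{7}(H^2+V^2+Z^2+s^2)$.
Since $\kappa^2+\frac\epsilon2\le0.53\,\epsilon$, the last term of
\eqref{eqn: almost} is at most $5\epsilon(H^2+V^2+Z^2+s^2)$. Now
$5\epsilon\le\frac14$ and
$(1+5\epsilon)V^2\le2V^2=2\epsilon L\Phi/\wt\eta\le L\Phi/(2\wt\eta)$. Moving the
terms in $H^2$ and $V^2$ to the left and multiplying by $4$, we get
\begin{align*}
H^2+4\Big(\frac1{\eta_v}-L\Big)\frac{\Phi}{\wt\eta}
\le\frac{4(f^0-\ul f)}{\wt\eta R}+20\epsilon Z^2+20\epsilon s^2 .
\end{align*}
This implies \eqref{eqn: main}, because $4(\frac1{\eta_v}-L)\ge\frac3{\eta_v}$,
$\ \epsilon s^2=\frac{\wt\eta NL\sigma^2}{mS}$, and
$\frac{4(P^0-f^0)}{\wt\eta R}=96\epsilon Z^2$ by \eqref{eqn: P0}.
\hfill$\blacksquare$

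\section{Proof of Lemma \ref{lem}}\label{app: lemma}

Let $X=\rms{\eb_i^r}$. Taking norms in \eqref{eqn: split} and averaging with the
weights $a_t$ gives
$\ell_i^r\le\|\nabla f^r\|+\|\eb_i^r-\ol\eb^r\|+\kappa\ell_i^r+v_i^r+\zeta_i^r$.
Subtracting the mean does not increase a mean square, so
\begin{align}\label{eqn: MX}
M\le H+X+\kappa M+V+s .
\end{align}

It remains to bound $X$. An inactive device keeps $\nub_i$ and $\cb_i$, so
$\|\eb_i^{r+1}\|\le\|\eb_i^r\|+D^r$. An active device has
$\nub_i^{r+1}=\wt\nub_i^{r+1}$ and $\cb_i^{r+1}=\sum_ta_t\gb_i^{r,t}$, so
smoothness and \eqref{eqn: path} give
$\|\eb_i^{r+1}\|\le\zeta_i^r+\kappa\ell_i^r+D^r$. In both cases,
\begin{align*}
\|\eb_i^{r+1}\|^2\le(1-I_i^r)\|\eb_i^r\|^2+2\|\eb_i^r\|D^r
+\big(I_i^r(\zeta_i^r+\kappa\ell_i^r)+D^r\big)^2 .
\end{align*}
Apply $\Avg$. The left side becomes at least $X^2-\Xi^0/R=X^2-pZ^2$. By
\eqref{eqn: path}, \eqref{eqn: jensen} and the independence of $\Ac^r$ from the
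local computations,
\begin{align*}
\Avg[\|\eb_i^r\|D^r]\le p\epsilon\Avg\Big[\|\eb_i^r\|\sum_j\omega_j\ell_j^r\Big]\le p\epsilon XM,
\qquad
\rms{I_i^r(\zeta_i^r+\kappa\ell_i^r)+D^r}\le\sqrt p\,(s+\kappa M+\epsilon M).
\end{align*}
Therefore
\begin{align}\label{eqn: cancel}
X^2-pZ^2\le(1-p)X^2+2p\epsilon XM+p\,(s+\kappa M+\epsilon M)^2 .
\end{align}
Cancel $X^2$, divide by $p$ and complete the square. This gives
$(X-\epsilon M)^2\le Z^2+(\epsilon M)^2+(s+\kappa M+\epsilon M)^2$, and so
\begin{align}\label{eqn: XM}
X\le Z+s+(\kappa+3\epsilon)M .
\end{align}
By \eqref{eqn: MX} and \eqref{eqn: XM}, $M\le H+V+Z+2s+(2\kappa+3\epsilon)M$. The
lemma follows, since $2\kappa+3\epsilon\le\frac1{20}+\frac1{16}<\frac18$ by
\eqref{eqn: small}. \hfill$\blacksquare$

\section{The example for Remark \ref{rmk: proviso}}\label{app: example}

This appendix is not used in the proof of Theorem \ref{thm}. Fix $L$ and step
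sizes satisfying the conditions of \cite[Theorem 1]{FedCPSL}. Let
$\theta\in\Rbb$, let $\Vc_i$ be the probability simplex in $\Rbb^2$, and put
\begin{align*}
h(\theta)=(\cos^2\theta,\sin^2\theta),\qquad\yb=(1,0),\qquad
f_i(\theta,\nub_i)=\frac\lambda2\big(\|h(\theta)-\yb\|^2+\|h(\theta)-\nub_i\|^2\big),
\end{align*}
with $\lambda\in(0,L]$ so small that $f_i$ is $L$-smooth. This is a cost of the
form in \cite{FedCPSL}, with squared loss and no regularizer. It is strongly
convex in $\nub_i$ and in the model output, and we may take $\ul f=0$. We use
exact gradients, so every $\sigma>0$ is admissible.

Start from $\theta^0=0$ and $\nub_i^0=(0,1)$. As $h'(0)={\bf 0}$, we have
$\theta^r=0$ for all $r$, $\Xi^0=0$ and $P^0=\lambda$. Each activation of device
$i$ multiplies $\nub_i-\yb$ by $1-q$, where $q=\lambda\eta_v\in(0,\frac14]$, and
the projection is never needed. Almost surely every device is activated
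infinitely often, so
\begin{align*}
\sum_{r\ge0}\|\nub_i^{r+1}-\nub_i^r\|^2=\frac{2q^2}{1-(1-q)^2}>\lambda\eta_v .
\end{align*}
Suppose that \eqref{eqn: main} or \eqref{eqn: original} holds with the weight $w$
for all $R$ and all $\sigma>0$. Let $\sigma\to0$, multiply by $R$ and let
$R\to\infty$. We obtain $w\lambda\eta_v<4\lambda/\wt\eta$, that is,
$w<4/(\wt\eta\eta_v)$. Thus the constant $3$ in the weight of Theorem \ref{thm}
cannot be replaced by $4$, and the weight $31L/64$ requires
$\wt\eta\eta_vL<256/31<9$. The conditions of \cite[Theorem 1]{FedCPSL} do not
ensure this. They involve $L$ only through $\eta L$ and $\eta_vL$, and if these
products and $\eta_g$ are held fixed, then $\wt\eta\eta_vL\to\infty$ as $L\to0$.
\hfill$\blacksquare$

\end{document}
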